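# Exact quasi-Monte Carlo rates on matrix manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how the map from the unit cube to a matrix manifold governs the error of equal-weight cubature with $N$ scrambled net points. We treat the Stiefel, Grassmann, flag, and Lagrangian Grassmann manifolds over $\mathbb R$, $\mathbb C$, and $\mathbb H$, in Sobolev spaces of smoothness $s=d/2+\nu$, where $d$ is the dimension. The customary maps apply a QR decomposition or an eigendecomposition to a Gaussian matrix. We prove that their root mean square worst-case error has exact order $N^{-1/2-\min(2\nu,c)/(2m)}$, with an extra factor $\sqrt{\log N}$ when $2\nu=c$. Here $m$ is the number of inputs and $c$ is the codimension of the set where the decomposition breaks down. These maps therefore always improve on the Monte Carlo rate but are never optimal. We then give explicit maps with $d$ inputs which attain the optimal order $N^{-s/d}$ for all $s\le d$. For every $s$, we show that some map attains this order on any closed connected manifold. The resulting rules have no logarithmic loss and need no linear solve.

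## 1. Introduction

### 1.1. Motivation

Uniform points on a matrix manifold are usually produced by factorizing a Gaussian matrix. With independent inputs the choice of factorization is immaterial. Sorokin, Guo, and Lim [25] showed that such points reach the optimal Sobolev rate, up to a logarithm, once they are weighted by solving an $N\times N$ Matérn system. They also tried equal weights with scrambled nets as inputs, and then the factorization mattered. The QR decomposition did better on some manifolds and the eigendecomposition on others, while on Lagrangian Grassmannians there was no visible gain. They claimed no rate and left the comparison open.

We ask a broader question: *can the map from the cube do the work of the weights, and which properties of the map decide this?* For the two factorizations the answer is no, and their rates are determined by two integers. For suitably chosen maps the answer is yes.

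### 1.2. Matrix manifolds and samplers

Let $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$ have real dimension $\beta$. We use the matrix models of [25], listed in Table 1. Each is a closed connected submanifold $\mathcal M\subset\mathbb R^r$ of dimension $d$, with the Frobenius distance and the uniform probability measure $\mu$. The real Stiefel manifold is taken with $k<n$.

For flags, $0=k_0<k_1<\dots<k_{p+1}=n$, $n_j=k_j-k_{j-1}$, and $\Delta_a=\operatorname{diag}(a_1I_{n_1},\dots,a_{p+1}I_{n_{p+1}})$ with distinct real $a_j$. Grassmannians are the case $p=1$. The matrix $Q\Delta_aQ^*$ is a polynomial in the first $k:=k_p$ columns $q_1,\dots,q_k$ of the unitary matrix $Q$. We write $J_{2n}$ for the standard symplectic matrix. Our last two models differ from those of [25] by a constant unitary factor, which preserves distances.

A *sampler with $m$ inputs* is a measurable map $T:(0,1)^m\to\mathcal M$ carrying Lebesgue measure to $\mu$. The customary samplers have the form $T(u)=\Psi(z)$, where $z_j=\Phi^{-1}(u_j)$ and $\Phi$ is the normal distribution function.

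- The *QR sampler* arranges $z$ into a matrix $Z$, factors $Z=QR$ with positive diagonal in $R$, and returns the point $X$ in Table 1.
- The *eigen sampler* uses $z$ as the standard orthonormal coordinates of a Hermitian matrix $A=Q\Lambda Q^*$, with ordered eigenvalues, and returns $Q\Delta_aQ^*$. Our proofs also cover $A=Z+Z^*$, for which $m=n+\beta n(n-1)$.

| manifold | $X$ | $d$ | input | $m$ | $c$ |
|---|---|---|---|---|---|
| $\mathrm V(k,\mathbb F^n)$ | $Q$ | $\beta nk-\beta\binom k2-k$ | $Z\in\mathbb F^{n\times k}$ | $\beta nk$ | $\beta(n-k+1)$ |
| $\mathrm{Gr}$, $\mathrm{Flag}$ (QR) | $Q\Delta_aQ^*$ | $\beta\sum_{i<j}n_in_j$ | $Z\in\mathbb F^{n\times k}$ | $\beta nk$ | $\beta(n-k+1)$ |
| $\mathrm{Gr}$, $\mathrm{Flag}$ (eigen) | $Q\Delta_aQ^*$ | $\beta\sum_{i<j}n_in_j$ | $A=A^*$ | $n+\beta\binom n2$ | $\beta+1$ |
| $\mathrm{LGr}(\mathbb R^{2n})$ | $QQ^\top$ | $n(n+1)/2$ | $Z\in\mathbb C^{n\times n}$ | $2n^2$ | $2$ |
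| $\mathrm{LGr}(\mathbb C^{2n})$ | $Q\mathsf iQ^*$ | $n(n+1)$ | $Z\in\mathbb H^{n\times n}$ | $4n^2$ | $4$ |
| $\mathrm{LGr}(\mathbb H^{2n})$ | $QJ_{2n}Q^\top$ | $n(2n-1)$ | $Z\in\mathbb C^{2n\times2n}$ | $8n^2$ | $2$ |

*Table 1. Gaussian samplers. In every row $m>d$ and $2\le c\le m$.*

### 1.3. Worst-case error of equal-weight cubature

Let $s=d/2+\nu$ with $\nu>0$, and write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The Matérn kernel of the Frobenius distance is
$$K(X,Y)=\int_{\mathbb R^r}e^{\mathsf i\xi\cdot(X-Y)}\rho(\xi)\,d\xi,\qquad\rho(\xi)\asymp\langle\xi\rangle^{-2\nu-r}.$$
On any closed submanifold it reproduces $H^s(\mathcal M)$ with an equivalent norm; see [12] and [25, Theorem 2.4]. Every $N$-point rule has worst-case error $\gtrsim N^{-s/d}$ in this space [4].

Let $N=2^L$. A *$(t,L,m)$-net* consists of $N$ points with exactly $2^t$ in each dyadic box of volume $2^{t-L}$. The first $N$ Sobol' points form such a net with $t$ independent of $N$. Let $u^1,\dots,u^N$ be a net randomized by nested uniform scrambling, or by a linear matrix scramble and digital shift, to infinite precision. Write $\operatorname{Var}_N(g)$ for the variance of $N^{-1}\sum_ig(u^i)$.

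Let $e_N(T)$ be the root mean square worst-case error of the equal-weight rule with points $T(u^i)$. The squared worst-case error is the double integral of $K$ against the error measure, so
$$e_N(T)^2=\int_{\mathbb R^r}\operatorname{Var}_N(e^{\mathsf i\xi\cdot T})\,\rho(\xi)\,d\xi.\tag{1}$$
Throughout, $t$ is fixed and $N$ is large. Implied constants depend neither on $N$ nor on the net.

Independent points with optimized weights attain $N^{-s/d}$ up to a logarithm [10], and Krieg and Sonnleitner [16] removed the logarithm. Equal-weight rules of this order exist by topological arguments [3, 13]. Among random constructions on spheres, jittered sampling is optimal for $s<d/2+1$ [6], the harmonic ensemble for $s<(d+1)/2$, and the zeros of elliptic polynomials for $d=2$ and $s<3$ [7].

For nets, Brauchart and Dick [5] observed the optimal rate numerically on $S^2$ at $s=3/2$. Basu and Owen [1] bounded the variance for smooth integrands on products of recursively split sets. Samplers for rank one symmetric spaces appear in [2]. Upper bounds for integrands with jumps or boundary singularities appear in [14, 17]. We know of no earlier two-sided estimate for the samplers in Table 1.

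### 1.4. Challenges addressed in this article

1. The Gaussian samplers are singular at rank deficient matrices or at eigenvalue crossings, and their derivatives blow up at the boundary of the cube. The usual theory for smooth integrands therefore does not apply. Theorem 2.7 gives matching upper and lower bounds for every scrambled net, both for the worst-case error and for individual integrands.
2. Theorem 2.5 shows that a sampler which uses more than $d$ inputs smoothly cannot be optimal. One must therefore parametrize the manifold itself, without passing through a uniform element of the group. Theorem 2.9 obtains the optimal rate in this way on all twelve families, for $s$ up to and somewhat beyond $d$. Theorem 2.10 reaches every $s$ by a less explicit construction.

### 1.5. Outline of remaining sections

Section 2.1 collects variance estimates, and Section 2.2 describes the singularities of the two decompositions. Section 2.3 proves the exact rates, and Section 2.4 constructs optimal samplers. Section 3 discusses implementation, the comparison of the decompositions, and the Cauchy–Kubota formula. Section 4 concludes.

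## 2. Methods

### 2.1. Variance of scrambled nets

In one variable, let $\Pi_l$ average over dyadic intervals of length $2^{-l}$, and put $D_0=\Pi_0$ and $D_l=\Pi_l-\Pi_{l-1}$. For $\ell\in\mathbb N_0^m$ let $D_\ell=\bigotimes_jD_{\ell_j}$ and $|\ell|=\sum_j\ell_j$. Norms of functions are $L_2$ norms. If $a^1,\dots,a^N$ is the net before scrambling, Owen's formula [22, 23] states that
$$N\operatorname{Var}_N(g)=\sum_{\ell\ne0}\Gamma_\ell\|D_\ell g\|^2,\qquad\Gamma_\ell=\frac1N\sum_{i,i'}\prod_{j:\ell_j>0}\sigma_{\ell_j}(a^i_j,a^{i'}_j).\tag{2}$$
Here $\sigma_l(x,x')$ is $1$ if the first $l$ binary digits of $x$ and $x'$ agree, $-1$ if they first differ at digit $l$, and $0$ otherwise. Moreover $\Gamma_\ell\ge0$, and $\Gamma_\ell=0$ for $0<|\ell|\le L-t$. The two scrambles give each pair of points the same joint law [18], so (2) holds for both.

For $l\in\mathbb Z$ define $\tau_l(g)^2=\sum_{|\ell|>l}\|D_\ell g\|^2$. This seminorm is the distance from $g$ to the span of the indicators of dyadic boxes of volume at least $2^{-l}$. Hence, if $B$ is a dyadic box and $g_B$ is $g|_B$ rescaled to the unit cube,
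$$\tau_l(g1_B)^2\le|B|\,\tau_{l+\log_2|B|}(g_B)^2.\tag{3}$$
For a dyadic cube $I$ with center $u_I$, let $[g]_I$ be the mean over $I$ of $g(u)\prod_j\operatorname{sgn}(u_j-u_{I,j})$.

The upper bound in the following lemma is standard [23, 24]. The lower bound uses Haar functions in the spirit of Roth's method in discrepancy theory.

**Lemma 2.1.** *There is a dyadic length $h\asymp N^{-1/m}$, depending only on the net, such that for all $g\in L_2$,*
$$2^{-t}\sum_I|I|\,\big|[g]_I\big|^2\le N\operatorname{Var}_N(g)\le2^{t+m}\tau_{L-t}(g)^2,$$
*where $I$ runs over the dyadic cubes of side $h$.*

*Proof.* If $|\ell|>L-t$ and $i$ is fixed, a nonzero term in $\Gamma_\ell$ requires $a^{i'}$ to lie in a fixed dyadic box of volume at most $2^{t+m-L}$. Thus $\Gamma_\ell\le2^{t+m}$, which gives the upper bound.

Next let $l_0=\lceil L/m\rceil+1$, and consider $\ell=(l,\dots,l)$ for the $2^t$ levels $l_0\le l<l_0+2^t$. Fix $i$. The term $i'=i$ equals $1$ at every level. At most $2^t-1$ other points share the cube of side $2^{1-l_0}$ containing $a^i$. Such a point contributes $-1$ only if it shares the cube of side $2^{1-l}$ but not that of side $2^{-l}$, and this happens for at most one $l$.

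The $2^t$ coefficients $\Gamma_\ell$ therefore sum to at least $1$, so one of them is at least $2^{-t}$. For that level put $h=2^{1-l}$. Then $\|D_\ell g\|^2=\sum_I|I|\,|[g]_I|^2$, and (2) gives the lower bound. ∎

Let $F_{j,l}$ act on functions by flipping digit $l\ge1$ of $u_j$. It is a unitary involution, and $D_\ell F_{j,\ell_j}=-D_\ell$. Hence for $S\subset\{j:\ell_j>0\}$,
$$\|D_\ell g\|\le\Big\|\prod_{j\in S}\tfrac12(1-F_{j,\ell_j})g\Big\|.\tag{4}$$
Write $\partial^S=\prod_{j\in S}\partial_j$, and write $v^{(l)}$ for the number $v\in(0,1)$ with digit $l$ flipped. The next lemma bounds $\tau_l$ without logarithmic losses.

**Lemma 2.2.** *Let $y\ge1$ and $0<\alpha<\alpha'$.*

1. *If $\|g\|\le M$ and $\|D_\ell g\|^2\le M^2\prod_j\min(1,y2^{-\ell_j})^{\alpha'}$ for all $\ell$, then for all $l\in\mathbb Z$,*
$$\tau_l(g)^2\le C(m,\alpha,\alpha')\,M^2\min(1,y^m2^{-l})^\alpha.$$
2. *The hypothesis of item 1 holds with $\alpha'=2$ if $g$ is smooth and $\|\partial^Sg\|\le My^{|S|}$ for all $S$.*
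3. *Let $g(u)=G(\theta_1(u_1),\dots,\theta_m(u_m))$, where $G$ is smooth on a product of intervals and $|\partial^SG|\le My^{|S|}$ for all $S$. Then $\|D_\ell g\|^2\le M^2\prod_j\omega_j(\ell_j)$, where $\omega_j(0)=1$ and*
$$\omega_j(l)=\int_0^1\min\big(1,\,y|\theta_j(v)-\theta_j(v^{(l)})|\big)^2dv,\qquad l\ge1.$$

*Proof.* For item 1 we may assume $w:=l-m\log_2y\ge0$. Put $x_j=\ell_j-\log_2y$ and $P=\sum_j\max(x_j,0)$. If $|\ell|>l$, then $\sum_jx_j>w\ge0$, so $P\ge w$ and $2P\ge\sum_j|x_j|$. The product in the hypothesis is therefore
$$2^{-\alpha'P}\le2^{-\alpha w}\,2^{-(\alpha'-\alpha)\sum_j|x_j|/2}.$$
The sum of the last factor over $\ell$ is bounded independently of $y$.

For item 2, note that in one variable
$$|g(v)-g(v^{(l)})|\le2^{1-l}(\Pi_{l-1}|g'|)(v).\tag{5}$$
Apply this in each variable of $S=\{j:2^{\ell_j}>y\}$ and use (4).

For item 3, use (4) with all $j$ such that $\ell_j>0$. At a given $u$, let $S'$ consist of those $j$ whose increment in $\theta_j$ is smaller than $1/y$. Bound the differences in the variables of $S'$ through $\partial^{S'}G$, and the remaining half-differences by the supremum. Squaring and integrating gives the claim. ∎

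We will also use the following estimate, which is immediate in polar coordinates. For $a>0$ and $0<h\le1/2$,
$$\int\min(1,\langle\xi\rangle h)^a\rho(\xi)\,d\xi\asymp\begin{cases}h^{\min(a,2\nu)},&a\ne2\nu,\\h^a\log(1/h),&a=2\nu.\end{cases}\tag{6}$$

### 2.2. Singularities of the QR decomposition and the eigendecomposition

Let $f\in C^\infty(\mathcal M)$ be real-valued. For the eigen sampler, call $f$ *nondegenerate* if it is nonconstant. For the QR sampler, call $f$ nondegenerate if $f(X)$ takes different values at two factors $Q$ which differ only in their last column. On a Grassmannian this again means nonconstant, because any two $k$-planes are joined by a chain in which neighbors share a $(k-1)$-plane. In every row of Table 1, some real coordinate of $X$ is nondegenerate.

The next lemma explains the role of $c$. For eigenvalue crossings, the value $\beta+1$ goes back to von Neumann and Wigner [21].

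**Lemma 2.3.** *Each sampler in Table 1 has the following properties.*

1. *There is a Lipschitz function $\delta\ge0$ on $\mathbb R^m$, positively homogeneous of degree one, such that $\Psi$ is smooth where $\delta>0$ and $|\nabla^j\Psi|\lesssim\delta^{-j}$ for each $j$. For standard Gaussian $z$, we have $\mathbb P(\delta(z)\le\epsilon)\lesssim\epsilon^c$.*
2. *Let $f$ be nondegenerate. Near some point $z_0$ there are a submersion $\eta$ into $\mathbb R^c$ with $\eta(z_0)=0$, and a smooth $\mathcal M$-valued map $W(z,x)$, $x\in S^{c-1}$, such that*
$$\Psi(z)=W\big(z,\eta(z)/|\eta(z)|\big)\quad\text{when }\eta(z)\ne0.$$
*Moreover $\partial_j\eta(z_0)\ne0$ for every $j$, and $f(W(z_0,\cdot))$ is nonconstant.*

*Proof.* First consider the QR sampler. Let $\mathbb F^{n\times k}$ denote the space of $Z$, so that $c=\beta(n-k+1)$ in every QR row. Take $\delta=\sigma_{\min}(Z)$. If $Z=QR$, then $Z+E$ and $Q+ER^{-1}$ have the same orthonormal factor, and $\|R^{-1}\|=1/\delta$. That factor is smooth near the compact Stiefel manifold, which gives the derivative bounds. If $\delta\le\epsilon$, some column is within $\sqrt k\,\epsilon$ of the span of the others. Each such distance has the $\chi_c$ distribution, which proves item 1.

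The frames $(q_1,\dots,q_{k-1})$ for which $f(X)$ varies with $q_k$ form a nonempty open set. Choose one whose span contains no coordinate vector $e_i$, and set
$$Z_0=[\,q_1|\cdots|q_{k-1}|\,q_1+\dots+q_{k-1}\,],\qquad v=(-1,\dots,-1,1)^\top.$$
Near $Z_0$, let $U(Z)$ be a smooth orthonormal basis of the orthogonal complement of the first $k-1$ columns. Put $\eta=U^*Ze_k=U^*Zv$. The first $k-1$ columns of $Q$ are smooth, and the last is $U\eta/|\eta|$. Since $Z_0v=0$, the differential of $\eta$ at $Z_0$ is $E\mapsto U^*Ev$. It is onto, and it is nonzero on each matrix with exactly one nonzero entry. This proves item 2.

Next consider the eigen sampler, and take $\delta=\min_{j\le p}(\lambda_{k_j}-\lambda_{k_j+1})$ with decreasing eigenvalues. The point $X$ is a linear combination of spectral projectors. Each is the integral of the resolvent over the boundary of the union of the discs of radius $\delta/2$ about its eigenvalues, using the complex representation when $\mathbb F=\mathbb H$. This contour has length $\lesssim\delta$, and the resolvent has norm at most $2/\delta$ on it. Differentiating under the integral gives the derivative bounds. The eigenvalue density is a Gaussian times $\prod_{i<j}|\lambda_i-\lambda_j|^\beta$ [11, Chapter 1], so $\mathbb P(\delta\le\epsilon)\lesssim\epsilon^{\beta+1}$.

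The unitary group over $\mathbb F$ is generated by $2\times2$ blocks in adjacent coordinates. Hence for some $i$ and a nonempty open set of $Q$, the value $f(Q\Delta_aQ^*)$ varies when columns $i$ and $i+1$ are mixed. Take $A_0=Q\Lambda Q^*$ with $\lambda_i=\lambda_{i+1}$ as its only repeated eigenvalue.

Near $A_0$ the corresponding invariant plane has a smooth orthonormal basis $U(A)$. Let $\eta$ be the traceless part of $U^*AU$. It lies in a space of dimension $\beta+1$ on which the operator norm is Euclidean. The two eigenprojectors in this plane are $\frac12U(I\pm\eta/|\eta|)U^*$, and all the others are smooth. This gives $W$.

The differential of $\eta$ at $A_0$ sends $E$ to the traceless part of $U^*EU$, so it is onto. Each input direction $E$ is a nonscalar matrix. The squared norm of its image is thus an analytic function on $\mathrm{Gr}(2,\mathbb F^n)$ which is not identically zero. A generic $Q$ in our open set makes all these functions nonzero. ∎

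### 2.3. Exact convergence rates

We begin with a local lower bound which applies to any sampler.

**Lemma 2.4.** *Fix $b\ge1$. Suppose $T$ is $C^2$ on a dyadic cube $I$ of side $h$, and that on $I$*
$$(b\epsilon)^{-1}\le|\partial_jT|\le b\epsilon^{-1}\quad(1\le j\le m),\qquad|\nabla^2T|\le b\epsilon^{-2}.$$
*If $h/\epsilon$ is small enough in terms of $b,m,r$, then*
$$\int\big|[e^{\mathsf i\xi\cdot T}]_I\big|^2\rho(\xi)\,d\xi\gtrsim(h/\epsilon)^{2\nu}.$$

*Proof.* Consider the ball $|\xi|\le\epsilon/(bh)$. Replacing $T$ by its linearization at $u_I$ changes $[e^{\mathsf i\xi\cdot T}]_I$ by $O(h/\epsilon)$. For the linearization the modulus equals
$$\prod_j\frac{4\sin^2(x_j/4)}{|x_j|},\qquad x_j=h\,\xi\cdot\partial_jT(u_I)\in[-1,1].$$
For a small constant $b'$, the slabs $|x_j|\le b'$ cover at most half of the ball. On the rest the modulus is bounded below. That set has volume $\gtrsim(\epsilon/h)^r$, and $\rho\gtrsim(h/\epsilon)^{2\nu+r}$ on it. ∎

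The following theorem shows that every input used smoothly counts against the rate.

**Theorem 2.5.** *Let $T$ be any sampler which is $C^2$ near a point where $\partial_1T,\dots,\partial_mT$ are all nonzero. Then $e_N(T)\gtrsim N^{-1/2-\nu/m}$. In particular, if $m>d$, then $T$ is not of optimal order for any $s$.*

*Proof.* Lemma 2.4 applies with $\epsilon=1$ to cubes of total volume $\gtrsim1$. Lemma 2.1 and (1) give $Ne_N(T)^2\gtrsim N^{-2\nu/m}$. The optimal order is $N^{-s/d}=N^{-1/2-\nu/d}$. ∎

We now prove the main upper bound.

**Lemma 2.6.** *Let $T$ be a sampler in Table 1 and let $y\ge1$. If $f:\mathbb R^r\to\mathbb C$ is smooth and $|\nabla^jf|\le y^j$ for $0\le j\le m$, then, uniformly in $y$ and $l$,*
$$\tau_l(f\circ T)^2\lesssim\min(1,y2^{-l/m})^c.$$

*Proof.* Put $h=2^{-l/m}$ and $G=f\circ\Psi$. Lemma 2.3 and the chain rule give $|\partial^SG|\lesssim(y/\delta)^{|S|}$.

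First, we decompose according to $\delta$. For $i\ge1$, mollify the indicator of $\{\delta\le2^{-i}\}$ at a small multiple of the scale $2^{-i}$. This gives $\phi_i$ with $|\nabla^j\phi_i|\lesssim2^{ij}$, equal to $1$ where $\delta\le2^{-i-1}$ and supported in $\Omega_i=\{\delta\le2^{1-i}\}$. Let $\phi_0=1$ and $\Omega_0=\mathbb R^m$. The smooth functions $G_i=(\phi_i-\phi_{i+1})G$, $i\ge0$, sum to $G$ almost everywhere with bounded partial sums, and
$$|\partial^SG_i|\lesssim(2^iy)^{|S|}1_{\Omega_i}.$$
Let $g_i$ and $\Omega_i'$ be the pullbacks of $G_i$ and $\Omega_i$ to the cube.

Next, we decompose near the boundary. Partition $(0,1)$ into the dyadic intervals $[2^{-b-1},2^{-b})$, $b\ge1$, and their mirror images. Let $B$ range over products of these intervals. With $\varphi=\Phi'$, Mills' ratio gives
$$\varphi(z_j)\asymp\langle z_j\rangle\min(u_j,1-u_j).\tag{7}$$
After $B$ is rescaled to the unit cube, each $z_j$ therefore has a uniformly bounded derivative. Lemma 2.2(2) applies to $(g_i)_B$ with $2^iy$ in place of $y$ and $M^2\lesssim|B\cap\Omega_i'|/|B|$. By (3), for any $0<\alpha<2$,
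$$\tau_l(g_i1_B)^2\lesssim|B\cap\Omega_i'|\,|B|^{-\alpha}\min(1,2^iyh)^{m\alpha}.\tag{8}$$

Suppose now that $c<m$, and choose $c/m<\alpha<\alpha'<1$. Since $\sum_B|B|^{\alpha'-\alpha}<\infty$, the Cauchy–Schwarz inequality and (7) give
$$\Big(\sum_B|B\cap\Omega_i'|^{1/2}|B|^{-\alpha/2}\Big)^2\lesssim\sum_B|B\cap\Omega_i'|\,|B|^{-\alpha'}\lesssim\int_{\Omega_i}e^{-(1-\alpha')|z|^2/4}dz\lesssim2^{-ic}.$$
The last step uses Lemma 2.3(1) and the homogeneity of $\delta$. Since $m\alpha>c$, the triangle inequality yields
$$\tau_l(f\circ T)\lesssim\sum_{i\ge0}2^{-ic/2}\min(1,2^iyh)^{m\alpha/2}\lesssim\min(1,yh)^{c/2}.\tag{9}$$

Finally, suppose $c=m$. This occurs only for the QR sampler with one column, where $\delta=|z|$. The sets $\Omega_i'$ with $i\ge1$ meet a fixed finite family of boxes. For these $i$, estimate (8) with $1<\alpha<2$ again gives the sum in (9).

It remains to treat $g_0$. We have $|\partial^SG_0|\lesssim(y/\langle z\rangle)^{|S|}$. Thus Lemma 2.2(3) applies with $M\lesssim1$ and $\theta_j=\theta:=\operatorname{arsinh}\circ\,\Phi^{-1}$. By (7), $\theta'(v)\asymp1/(v\log(1/v))$ for $v\le1/2$. We claim that for each level $b\ge0$,
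$$\omega(b)\lesssim\frac{2^{-x}}{1+|x|},\qquad x=b-\log_2y.\tag{10}$$
For $x<2$ this follows from $\omega\le1$. For $x\ge2$ it suffices, by symmetry, to integrate over $v<1/2$. The interval $v<2^{1-b}$ contributes at most
$$2y\int_0^{2^{1-b}}\big(\theta(2^{1-b})-\theta(v)\big)\,dv=2y\int_0^{2^{1-b}}v\,\theta'(v)\,dv\lesssim\frac{2^{-x}}b\le\frac{2^{-x}}x.$$
On the rest, the integrand is $\lesssim\min\big(1,2^{-x}/(v\log(1/v))\big)^2$. Splitting its integral at $v=2^{-x}/x$ gives $O(2^{-x}/x)$ again, which proves (10).

Consequently,
$$\tau_l(g_0)^2\lesssim y^m\sum_{l'>l}2^{-l'}\sum_{|\ell|=l'}\prod_j\frac1{1+|\ell_j-\log_2y|}.$$
The inner sum is an $m$-fold convolution of a sequence whose $\ell^{m/(m-1)}$ norm is bounded uniformly in $y$. By Young's inequality it is bounded. Hence $\tau_l(g_0)^2\lesssim(yh)^m$, and trivially $\tau_l(g_0)\lesssim1$. ∎

The following theorem is the main result.

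**Theorem 2.7.** *For every sampler $T$ in Table 1, every $\nu>0$, and every scrambled $(t,L,m)$-net,*
$$e_N(T)^2\asymp\begin{cases}N^{-1-2\nu/m},&2\nu<c,\\N^{-1-c/m}\log N,&2\nu=c,\\N^{-1-c/m},&2\nu>c.\end{cases}$$
*Moreover, $\operatorname{Var}_N(f\circ T)\asymp N^{-1-c/m}$ for every nondegenerate $f\in C^\infty(\mathcal M)$.*

*Proof.* First, we show the upper bounds. Apply Lemmas 2.1 and 2.6 to $e^{\mathsf i\xi\cdot X}$ with $y=\langle\xi\rangle$, and then use (1) and (6). For a fixed $f$, apply the same lemmas with $y=1$ to a multiple of a compactly supported smooth extension.

Next, we find a region where $T$ varies rapidly in every input. The change from $z$ to $u$ acts coordinatewise, so Lemma 2.3(2) holds in the variable $u$ near some point $u_0$. Extend $W$ to be homogeneous of degree zero in $x\in\mathbb R^c\setminus\{0\}$. Put $v_j=\partial_j\eta(u_0)\ne0$ and $f_0(x)=f(W(u_0,x))$.

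We claim that $f_1:=\partial_{v_1}\cdots\partial_{v_m}f_0$ is not identically zero. Suppose a smooth homogeneous function $G$ of degree at most zero satisfies $\partial_vG=0$ with $v\ne0$. For $x\notin\mathbb Rv$ we have $G(x)=\lim_{\lambda\to\infty}G(x+\lambda v)$. This limit is $0$ if the degree is negative and $G(v)$ if it is zero. Such $x$ are dense because $c\ge2$. Removing one derivative at a time, we see that $f_1=0$ would make $f_0$ constant, contrary to Lemma 2.3(2).

On the open set where $f_1\ne0$, no $\partial_{v_j}f_0$ can vanish on an open subset. So there is a unit vector $x_0$ at which $f_1$ and all $\partial_{v_j}W(u_0,\cdot)$ are nonzero. With $x=\eta/|\eta|$, the chain rule gives
$$|\eta|^m\,\partial_1\cdots\partial_m(f\circ T)=f_1(x)+O(|u-u_0|),\qquad|\eta|\,\partial_jT=\partial_{v_j}W(u_0,x)+O(|u-u_0|).$$
Hence, for $u$ near $u_0$ and $\eta(u)$ in a small open cone around $x_0$,
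$$|\partial_1\cdots\partial_m(f\circ T)|\asymp|\eta|^{-m},\qquad|\partial_jT|\asymp|\eta|^{-1},\qquad|\nabla^2T|\lesssim|\eta|^{-2}.\tag{11}$$

Let $h$ be the length in Lemma 2.1. Let $\mathcal I_\epsilon$ be the family of dyadic cubes of side $h$ contained in the part of this region where $\epsilon<|\eta|<2\epsilon$. Since $\eta$ is a submersion, the points near $u_0$ with $|\eta-\frac32\epsilon x_0|<b\epsilon$ have volume $\gtrsim\epsilon^c$ for any fixed $b>0$. If $b$ is small and $\epsilon/h$ is large, every cube meeting this set belongs to $\mathcal I_\epsilon$. Thus, for suitable constants $C$ and $\epsilon_0$,
$$\sum_{I\in\mathcal I_\epsilon}|I|\gtrsim\epsilon^c\qquad(Ch\le\epsilon\le\epsilon_0).\tag{12}$$

Finally, we show the lower bounds. The families $\mathcal I_\epsilon$ are disjoint for dyadic $\epsilon$. Enlarge $C$ so that Lemma 2.4 applies. Then Lemma 2.1, (1), (11), and (12) give
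$$Ne_N(T)^2\gtrsim\sum_{\substack{\epsilon\text{ dyadic}\\Ch\le\epsilon\le\epsilon_0}}\epsilon^c(h/\epsilon)^{2\nu}.$$
This has order $h^{2\nu}$, $h^c\log(1/h)$, or $h^c$ in the three cases.

For a smooth function $g$, the coefficient $[g]_I$ is $(h/4)^m$ times a weighted mean of $\partial_1\cdots\partial_mg$ over $I$. By (11), $|[f\circ T]_I|\gtrsim1$ for $I\in\mathcal I_{Ch}$. Lemma 2.1 and (12) give $N\operatorname{Var}_N(f\circ T)\gtrsim h^c$. ∎

### 2.4. Samplers of optimal order

Call a random angle *elementary* if its density is proportional to $\cos^a\theta\sin^b\theta$ on $[0,\pi/2]$, to $\sin^b\theta$ on $[0,\pi]$, or to $1$ on $[0,2\pi]$, with integers $a,b\ge0$. For groups, the following parametrization is due to Hurwitz; see [8]. For the quotients we use a column reduction of the kind familiar from matrix models of circular ensembles [15]. What matters here is that exactly $d$ angles suffice.

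**Lemma 2.8.** *For every manifold in Table 1 there are independent elementary angles $\theta_1,\dots,\theta_d$ and a trigonometric polynomial map $\Theta$ such that $\Theta(\theta_1,\dots,\theta_d)\sim\mu$.*

*Proof.* All factors below use independent angles. Let $\operatorname{Rot}(\theta)$ be the $2\times2$ rotation with first column $(\cos\theta,\sin\theta)^\top$.

First, we construct a unitary $n\times n$ matrix $H_n$ over $\mathbb F$ with uniform first column, using $\beta n-1$ angles. Set
$$H_n=\operatorname{diag}(w,H_{n-1})\operatorname{diag}(\operatorname{Rot}(\theta),I_{n-2}).$$
Over $\mathbb R$, take $w=1$ and density $\propto\sin^{n-2}\theta$ on $[0,\pi]$, starting from a uniform rotation $H_2$. Over $\mathbb C$ or $\mathbb H$, let $w$ be a uniform unit scalar obtained from the real construction. Take density $\propto\cos^{\beta-1}\theta\sin^{\beta(n-1)-1}\theta$ on $[0,\pi/2]$, starting from $H_1=w$. These are polar coordinates for the first column. The first $k$ columns of
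$$H_n\operatorname{diag}(1,H_{n-1})\cdots\operatorname{diag}(I_{k-1},H_{n-k+1})$$
are uniform on $\mathrm V(k,\mathbb F^n)$ and use $d$ angles.

Next, let $V$ be a uniform $k$-plane in $\mathbb F^n$. Write the normalized projection of $e_1$ onto $V$ as $(\cos\theta,v\sin\theta)$. Then $\cos^2\theta\sim\operatorname{Beta}(\beta k/2,\beta(n-k)/2)$, so $\theta$ is elementary. By invariance, $v$ is an independent uniform unit vector. Given $\theta$ and $v$, the orthogonal complement of this projection in $V$ is a uniform $(k-1)$-plane orthogonal to $e_1$ and $(0,v)$. Thus $V$ has the law of the span of the first $k$ columns of
$$Q_{k,n}=\operatorname{diag}(1,H_{n-1})\operatorname{diag}(\operatorname{Rot}(\theta),Q_{k-1,n-2})\,P,$$
where the permutation $P$ moves the second column to the end. The recursion stops at $Q_{0,n}=Q_{n,n}=I$, or over $\mathbb R$ at $Q_{1,2}=H_2$. The number of angles is
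$$\beta(n-1)+\beta(k-1)(n-k-1)=\beta k(n-k).$$
For flags take $Q=Q_{n_1,n}\operatorname{diag}(I_{k_1},Q_{n_2,n-k_1})\cdots$, which uses $\beta\sum_{i<j}n_in_j$ angles.

Finally, consider the three Lagrangian models. They consist of the symmetric complex, skew-Hermitian quaternionic, and skew-symmetric complex unitary matrices. Write the first column of a uniform $X$ as $(w\cos\theta,v\sin\theta)$ with $|w|=|v|=1$, where $\theta=\pi/2$ in the third case. Let $U=\operatorname{diag}(1,H)$, where $H$ is unitary with first column $v$. Symmetry and orthogonality of the columns force $X=U\operatorname{diag}(Y,X')U^\top$, with $U^*$ in place of $U^\top$ in the second case. Here, respectively,
$$Y=\begin{bmatrix}w\cos\theta&\sin\theta\\\sin\theta&-\bar w\cos\theta\end{bmatrix},\qquad\begin{bmatrix}w\cos\theta&-\sin\theta\\\sin\theta&\bar w\cos\theta\end{bmatrix},\qquad\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$
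The matrix $X'$ is of the same type and has two fewer rows. By invariance, the data $\theta,w,v,X'$ are independent, and $v$ and $X'$ are uniform.

In the first two cases, with $\beta=1,2$, the scalar $w$ is uniform on the sphere $S^\beta$ of unit complex numbers or unit imaginary quaternions. Write the first row of $Q$ as a normalized Gaussian vector. This identifies $X_{11}$ with the traceless part, divided by half the trace, of a real or complex $2\times2$ Wishart matrix with $n$ degrees of freedom. The Wishart density [11, Chapter 3] shows that $X_{11}$ has density $\propto(1-|x|^2)^{\beta(n-1)/2-1}$ on the unit ball of $\mathbb R^{\beta+1}$. So $\theta$ has density $\propto\cos^\beta\theta\sin^{\beta(n-1)-1}\theta$.

One step uses $2n-1$, $4n-2$, or $4n-3$ angles, respectively, and this equals the drop in $d$. The recursion ends at the empty matrix or at $X=w$. ∎

Define the *angle sampler* by $T(u)=\Theta(\theta_1(u_1),\dots,\theta_d(u_d))$, where $\theta_j(\cdot)$ is the quantile function of the $j$th angle. Let $\gamma$ be the maximum of $1$ and all exponents $a,b$ that occur.

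**Theorem 2.9.** *On every manifold in Table 1, the angle sampler satisfies*
$$e_N(T)\asymp N^{-s/d}\qquad\text{for }\ \frac d2<s<d+\frac d{2\gamma}.$$
*Moreover, $\operatorname{Var}_N(f\circ T)\lesssim N^{-1-\alpha}$ for every $f\in C^\infty(\mathcal M)$ and every $\alpha<1+1/\gamma$.*

*Proof.* Let $1<\alpha<\alpha'<1+1/\gamma$, so that $\alpha'<2$. If $\psi_j$ is the density of the $j$th angle, then
$$\int_0^1|\theta_j'(v)|^{\alpha'}dv=\int\psi_j(\theta)^{1-\alpha'}d\theta<\infty,$$
because $\psi_j$ vanishes to order at most $\gamma$. From $\min(1,x)^2\le x^{\alpha'}$ and (5) we obtain $\omega_j(l)\lesssim\min(1,y2^{-l})^{\alpha'}$.

Apply Lemma 2.2(3) and then Lemma 2.2(1) with $G=e^{\mathsf i\xi\cdot\Theta}$ and $y=\langle\xi\rangle$. Lemma 2.1 gives
$$N\operatorname{Var}_N(e^{\mathsf i\xi\cdot T})\lesssim\min(1,\langle\xi\rangle N^{-1/d})^{d\alpha}.\tag{13}$$
The assumption on $s$ allows $d\alpha>2\nu$. Then (1) and (6) give $e_N(T)^2\lesssim N^{-1-2\nu/d}=N^{-2s/d}$. The lower bound holds for every rule [4]. The last claim follows in the same way with $G=f\circ\Theta$ and $y=1$. ∎

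To reach higher smoothness we remove the singularities of the quantile functions and use Dick's digit interlacing [9]. The extra inputs then enter nonsmoothly, so Theorem 2.5 does not apply.

**Theorem 2.10.** *Let $\mathcal M\subset\mathbb R^r$ be any smooth closed connected manifold of dimension $d$, and let $\kappa\in\mathbb N$. There is a sampler with $\kappa d$ inputs such that*
$$e_N(T)\asymp N^{-s/d}\qquad\text{for }\ d/2<s<(\kappa+\tfrac12)d.$$

*Proof.* First, we write $\mu$ as the average of the images of Lebesgue measure under $2^b$ smooth maps $\Xi_i:[0,1]^d\to\mathcal M$. Take a smooth triangulation [20]. Split each simplex into $d+1$ pieces according to its largest barycentric coordinate. Each piece is a smoothly embedded closed cube, parametrized by the ratios of the other coordinates to the largest. Bisect cubes until their number is a power $2^b$ of two.

A small constant plus interior bump functions gives a smooth positive density with mass $2^{-b}$ on each cube. By Moser's theorem [19], any two smooth positive probability densities on $\mathcal M$ are related by a diffeomorphism. We may therefore assume that each cube has $\mu$-measure $2^{-b}$. In its coordinates, $\mu$ has a smooth positive density on the closed cube. Inverting the successive conditional distribution functions gives $\Xi_i$, smooth up to the boundary.

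Next, define $x:(0,1)^{\kappa d}\to[0,1]^d$ by interlacing the binary digits of each group of $\kappa$ inputs. This map preserves measure. Cut the input cube into $2^b$ dyadic slabs. On the $i$th slab, rescaled to the unit cube, let $T=\Xi_i\circ x$.

Flipping digit $l$ of an input shifts one coordinate of $x$ by at most $2^{-\kappa(l-1)}$. Flips of different inputs change different digits, so these shifts add. The derivatives of $G=e^{\mathsf i\xi\cdot\Xi_i}$ of order $j\le\kappa d$ are $\lesssim\langle\xi\rangle^j$. Thus (4) gives
$$\|D_\ell(G\circ x)\|^2\lesssim\prod_j\min\big(1,\langle\xi\rangle^{1/\kappa}2^{-\ell_j}\big)^{2\kappa}.$$
Apply Lemma 2.2(1) with $y=\langle\xi\rangle^{1/\kappa}$ and $m=\kappa d$, and sum over the slabs using (3). With Lemma 2.1 this yields (13) for every $\alpha<2\kappa$. Since $\nu<\kappa d$, we can take $d\alpha>2\nu$ and conclude as before. ∎

## 3. Examples

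### 3.1. Implementation

The rule of Theorem 2.9 is computed in three steps.

1. Generate $N=2^L$ scrambled Sobol' points in $(0,1)^d$.
2. Convert each coordinate to an angle using a uniform or beta quantile.
3. Apply the recursion of Lemma 2.8, and give each point weight $1/N$.

Each point needs $d$ quantile evaluations and $\mathcal O(n^2)$ plane rotations and row or column scalings. The arithmetic cost is $\mathcal O(Nn^3)$, compared with $\mathcal O(Nn^3+N^2r+N^3)$ for the weighted rule in [25]. The points depend on neither $s$ nor the kernel, and they are all reused when $N$ is doubled.

### 3.2. Comparison of the two decompositions

By Theorem 2.7, a nondegenerate smooth integrand has root mean square error of exact order $N^{-1/2-c/(2m)}$. Table 2 lists this exponent for several manifolds tested in [25].

| manifold | QR sampler | eigen sampler |
|---|---|---|
| complete flags in $\mathbb R^3$ | $2/3$ | $2/3$ |
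| complete flags in $\mathbb R^6$ | $1/2+1/30$ | $1/2+1/21$ |
| $\mathrm{Gr}(5,\mathbb R^{10})$ | $1/2+3/50$ | $1/2+1/55$ |
| $\mathrm V(1,\mathbb R^{50})$ | $1$ | not treated |
| $\mathrm{LGr}(\mathbb R^{2n})$ | $1/2+1/(2n^2)$ | not treated |

*Table 2. Exact exponents for smooth integrands. The eigen sampler has $n(n+1)/2$ inputs. The angle sampler achieves an exponent greater than $1$ in every row.*

On real complete flag manifolds with $n\ge4$, both samplers have $c=2$, and the eigen sampler is better for every $\nu$ because it has fewer inputs. This ordering reverses if $A$ is formed as $Z+Z^\top$.

On $\mathrm{Gr}(k,\mathbb R^n)$ with $k\le n/2$, the QR sampler has smaller $m$ and no smaller $c$, so it is better for every $\nu$. An advantage for the eigen sampler, such as that reported in [25] on $\mathrm{Gr}(5,\mathbb R^{10})$, is therefore preasymptotic. The crossover may occur very late, since our lower bounds require $N^{1/m}$ to be large.

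### 3.3. Application to the Cauchy–Kubota formula for intrinsic volumes

The $k$th intrinsic volume of a convex body $\mathcal Z\subset\mathbb R^n$ is a known multiple of the mean volume of its $k$-dimensional projections. As in [25], a single point set on $\mathrm{Flag}(1,\dots,p,\mathbb R^n)$ estimates these means for all $k\le p<n$.

**Corollary 3.1.** *Suppose $\mathcal Z$ has a support function which is smooth on the unit sphere, and its $k$-dimensional projection volumes are not all equal. The root mean square error for its $k$th intrinsic volume has exact order $N^{-1/2-(n-k+1)/(2nk)}$ with the QR sampler and $N^{-1/2-2/(n(n+1))}$ with the eigen sampler. With the angle sampler it is $o(N^{-1})$.*

*Proof.* The projection volume is a spherical integral of a polynomial in the restricted support function and its first two derivatives, so it is smooth. With the QR sampler it depends only on the first $k$ columns of $Z$. The corresponding coordinates of the net form a scrambled $(t,L,nk)$-net, so Theorem 2.7 applies on $\mathrm{Gr}(k,\mathbb R^n)$. The other claims are Theorems 2.7 and 2.9 on the flag manifold. ∎

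## 4. Conclusion

This article showed that, with scrambled nets and equal weights, the map from the cube determines the order of convergence on a matrix manifold. For the QR decomposition and the eigendecomposition, that order is fixed by the number of inputs and the codimension of the singular set, and it is never optimal. An explicit map with $d$ angles is optimal for all $s\le d$, and interlacing on a decomposition into smooth cubes reaches any prescribed smoothness.

We have not treated SVD-based samplers, or eigenvector samplers for Stiefel and Lagrangian Grassmann manifolds, which depend on a choice of signs or phases. We have not tracked the constants, and we do not claim that the range of $s$ in Theorem 2.9 is sharp.
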